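# Exact Local Behavior of Central Paths for Degenerate Semidefinite Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the central path, feasible or infeasible, of a solvable monotone semidefinite linear complementarity problem, without assuming strict complementarity. The eigenvalues along the path behave like rational powers of the path parameter $\mu$. We show that the path is analytic at its endpoint as a function of $\mu^{1/\rho}$, where $\rho$ is the least common denominator of the exponents.

For semidefinite programs of order $n\ge2$ that have a complementary solution, we determine all possible lists of exponents. The possible values of $\rho$ are exactly $1,2,\dots,2^{n-2}$, and the slowest possible rate at which the path approaches its limit is $\mu^{1/2^{n-2}}$. For these programs, $\rho$ is also the least degree of polynomial predictor arcs that can give superlinear convergence, when the arcs must stay in a two-sided wide neighborhood of the path and centering steps are not counted.

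## 1 Introduction

Let $\mathbb S^n$ be the space of real symmetric matrices of order $n$, with inner product $U\bullet V=\operatorname{tr}(UV)$. The monotone semidefinite linear complementarity problem asks for a pair $Z=(X,Y)$ such that

$$Z\in\mathcal F,\qquad X\succeq0,\qquad Y\succeq0,\qquad X\bullet Y=0. \tag{1}$$

Here $\mathcal F$ is a translate of a subspace $\mathcal L\subset\mathbb S^n\times\mathbb S^n$ of dimension $n(n+1)/2$, and $U\bullet V\ge0$ for all $(U,V)\in\mathcal L$.

We call (1) a *semidefinite program* (SDP) if $\mathcal L=\mathcal P\times\mathcal P^\perp$ for a subspace $\mathcal P$. It is then the optimality system of a primal-dual pair with $m=\dim\mathcal P^\perp$ equality constraints. The ordinary monotone LCP is the case of (1) in which $X$ is diagonal and the diagonal of $Y$ is a monotone affine function of that of $X$.

The following assumption is in force throughout.

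**Assumption 1** *Problem (1) has a solution, and a pair $R\in\mathbb S^n\times\mathbb S^n$ has been fixed for which $\mathcal F+R$ contains a positive definite pair $Z^0=(X^0,Y^0)$.*

A suitable residual $R$ always exists. If (1) is *strictly feasible*, meaning that $\mathcal F$ contains a positive definite pair, then it is solvable [10] and we may take $R=0$.

**Lemma 1.1** *For each $\mu\in(0,1]$ there is a unique positive definite pair $Z(\mu)=(X(\mu),Y(\mu))$ with*

$$Z(\mu)\in\mathcal F+\mu R,\qquad X(\mu)Y(\mu)=\mu I. \tag{2}$$

*For small $\mu$, it is given by a convergent Puiseux series in $\mu$.*

*Proof.* If $Z^*$ solves (1), then $(1-\mu)Z^*+\mu Z^0$ is a positive definite pair in $\mathcal F+\mu R$. Kojima, Shindoh, and Hara [10] show that any translate of $\mathcal L$ containing such a pair contains exactly one with $XY=\mu I$. The entries of $Z(\mu)$ are semialgebraic functions of $\mu$, so they have convergent Puiseux expansions to the right of $0$ (see [6]). ∎

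We call $Z(\cdot)$ the *central path*. Its *ramification index* is the least positive integer $p$ for which $t\mapsto Z(t^p)$ extends analytically to $t=0$.

Let $B$ and $N$ be the sums of the ranges of $X$ and of $Y$, respectively, over all solutions of (1). These subspaces are orthogonal by monotonicity. Put $J=(B+N)^\perp$. A strictly complementary solution exists precisely when $J=\{0\}$. Otherwise we call the problem *degenerate*.

For the ordinary LCP, Monteiro and Wright [13] showed that the components of a near-central point have order $1$, $\mu^{1/2}$, or $\mu$, with the middle case occurring on $J$. They deduced that standard Newton algorithms cannot converge superlinearly on degenerate problems. Stoer and Wechs [19] proved that the path is analytic in $\mu^{1/2}$, and Stoer, Wechs, and Mizuno [20] used this fact to obtain superlinear convergence with polynomial arcs.

Much less has been known in the semidefinite case. Analyticity under strict complementarity is due to Halická [9] and to Preiß and Stoer [16]. Da Cruz Neto, Ferreira, and Monteiro [7] treat SDPs whose degenerate blocks are assumed to have order $\mu^{1/2}$. Sturm's error bound [21] controls the distance to the solution set and gives inequalities for the vanishing eigenvalues [12, 18], but it does not control the distance to the limit of the path.

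For general strictly feasible SDPs, Basu and Mohammad-Nezhad [3, 4] used real algebraic geometry to bound the latter distance by $\mathcal O(\mu^{1/\kappa})$ with $\kappa=2^{\mathcal O(m+n^2)}$, and the ramification index by $2^{\mathcal O(m^2+n^2m+n^4)}$. Mohammad-Nezhad, Sampourmahani, and Terlaky [11] recently used ramification to study superlinear convergence without strict complementarity. We identify the ramification index of every instance and find the exact worst case of both quantities for SDPs of order $n$.

In Section 2 we show that there is a fixed symmetric matrix $E$ such that

$$X\asymp\mu^{E},\qquad Y\asymp\mu^{I-E}$$

in the semidefinite order, throughout any two-sided wide neighborhood of the path. We call the eigenvalues of $E$ the *exponents*. They are rational, and $\rho$ denotes their least common denominator.

Section 3 classifies the exponents. A list of numbers in $[0,1]$ arises from an SDP if and only if each member other than $0$ and $1$ is the midpoint of two distinct members. It follows that, for SDPs of order $n\ge2$, the possible values of $\rho$ are exactly $1,\dots,2^{n-2}$. For the general problem (1) we obtain $\rho\le4^{\dim J}$.

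In Section 4 we prove that the ramification index equals $\rho$. Thus no later term of the Puiseux series introduces a new denominator. For SDPs this gives the sharp estimate $\|Z(\mu)-Z(0)\|=\mathcal O(\mu^{1/2^{n-2}})$. It also gives a lower bound of optimal order on the size of semidefinite representations of rational powers.

Section 5 considers algorithms whose predictor steps are polynomial arcs contained in a two-sided wide neighborhood, with centering steps not counted. Unless $E=I/2$, which cannot happen for an SDP, arcs of degree $d$ can give superlinear convergence if and only if $d\ge\rho$.

For positive semidefinite matrices or nonnegative scalars, $G\asymp H$ means that $C^{-1}H\preceq G\preceq CH$ for a constant $C>0$. Constants may depend on the problem, on $R$ and $Z^0$, and on the width of the neighborhood, but not on $\mu$. They may change from line to line. We write $\mu^E=\exp(E\log\mu)$ and $G[v]=v^TGv$. Inequalities between pairs of matrices hold componentwise.

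## 2 Central Paths: Rates of Decay

For $\gamma\in(0,1)$ and $\mu\in(0,1/2]$, define the two-sided wide neighborhood

$$\mathcal N_\gamma(\mu)=\{(X,Y)\in\mathcal F+\mu R \mid X,Y\succ0,\ \ \gamma\mu\le\lambda_i(XY)\le\mu/\gamma\ \text{ for all } i\}.$$

The first lemma adapts the argument of [13, Lemmas 2.1 and 2.2].

**Lemma 2.1** *There is a constant $C$ such that, whenever $0<\mu'\le\mu\le1/2$, $Z\in\mathcal N_\gamma(\mu)$, and $Z'\in\mathcal N_\gamma(\mu')$, we have*

$$\|Z\|\le C,\qquad Z'\preceq CZ.$$

*The second inequality also holds for each solution $Z'$ of (1), with $C$ depending on $Z'$.*

*Proof.* Set $\mu'=0$ if $Z'$ is a solution. Let $\alpha=(\mu-\mu')/(1-\mu')\le\mu$. The pair $\hat Z=(1-\alpha)Z'+\alpha Z^0$ lies in $\mathcal F+\mu R$, so $(X-\hat X)\bullet(Y-\hat Y)\ge0$. Both $X\bullet Y$ and $X'\bullet Y'$ are at most $n\mu/\gamma$. Hence

$$\hat X\bullet Y+X\bullet\hat Y\le\mu\left(2n/\gamma+X'\bullet Y^0+X^0\bullet Y'+X^0\bullet Y^0\right). \tag{3}$$

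First take $Z'$ to be a fixed solution. Then $\hat Z\succeq\mu Z^0$, so (3) bounds $X^0\bullet Y+X\bullet Y^0$. This proves the bound on $\|Z\|$.

It follows that the right-hand side of (3) is at most $C\mu$ for every $Z'$ in the statement. Since $\hat Z\succeq Z'/2$, $Y\succeq\gamma\mu X^{-1}$, and $X\succeq\gamma\mu Y^{-1}$, we obtain

$$\operatorname{tr}(X^{-1}X')+\operatorname{tr}(Y^{-1}Y')\le2C/\gamma,$$

which gives the second inequality. ∎

The eigenvectors of $X(\mu)$ rotate as $\mu$ varies. For an arbitrary Puiseux series, this rotation can prevent any comparison with a diagonal matrix in a fixed basis. The next lemma shows that the approximate monotonicity just proved rules out this behavior.

**Lemma 2.2** *Let $G(\mu)$ be positive definite and given by a convergent Puiseux series for small $\mu>0$. Suppose that $G(\mu')\preceq CG(\mu)$ whenever $\mu'\le\mu$. Then there is a symmetric matrix $E$ with rational eigenvalues such that $G(\mu)\asymp\mu^E$ for small $\mu$.*

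*Proof.* Write

$$G(\mu)=\mu^a\sum_{j\ge0}G_j\mu^{j/p},\qquad G_0\ne0.$$

Then $a$ is rational and $G_0\succeq0$. The determinant of $G$ is a nonzero Puiseux series. Hence there is an integer $K\ge0$ such that $G(\mu)\succeq\mu^{a+K/p}I$ for small $\mu$.

Choose distinct $\sigma_0,\dots,\sigma_K\in(0,1]$. By solving a Vandermonde system, we find real numbers $c_l$ for which $\sum_lc_l\sigma_l^{a+j/p}$ equals $1$ when $j=0$ and $0$ when $1\le j\le K$. Then

$$\mu^aG_0=\sum_{l=0}^Kc_lG(\sigma_l\mu)+\mathcal O(\mu^{a+(K+1)/p})\preceq C'G(\mu). \tag{4}$$

Decompose a vector as $v=v_1+v_2$, with $v_1\in\operatorname{range}G_0$ and $v_2\in\ker G_0$. We have $G(\mu)[v_1]=\mathcal O(\mu^a\|v_1\|^2)$, while (4) gives $\mu^a\|v_1\|^2=\mathcal O(G(\mu)[v])$. Combining these estimates with

$$G[v]\le2G[v_1]+2G[v_2],\qquad G[v_2]\le2G[v]+2G[v_1],$$

we find that, uniformly in $v$,

$$G(\mu)[v]\asymp\mu^a\|v_1\|^2+G(\mu)[v_2].$$

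Set $E=aI$ on $\operatorname{range}G_0$. The restriction of the quadratic form $G(\mu)$ to $\ker G_0$ satisfies the hypotheses in a smaller dimension, so induction completes the proof. ∎

**Theorem 2.3** *There is a unique symmetric matrix $E$ such that, for each $\gamma\in(0,1)$,*

$$X\asymp\mu^E,\qquad Y\asymp\mu^{I-E} \tag{5}$$

*uniformly over $\mu\in(0,1/2]$ and $(X,Y)\in\mathcal N_\gamma(\mu)$. Its eigenvalues are rational and lie in $[0,1]$. Moreover, $B=\ker E$ and $N=\ker(I-E)$.*

*Proof.* Lemmas 2.1 and 2.2 give $X(\mu)\asymp\mu^E$ for small $\mu$. Inversion gives $Y(\mu)\asymp\mu^{I-E}$. Both matrices are bounded, so the eigenvalues of $E$ lie in $[0,1]$.

On an interval $[\mu_1,1/2]$ with $\mu_1>0$, Lemma 2.1 bounds $Z(\mu)$ above and gives $Z(\mu_1)\preceq CZ(\mu)$. Thus the estimates hold on all of $(0,1/2]$. The same lemma with $\mu'=\mu$ extends them to $\mathcal N_\gamma(\mu)$.

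The eigenvectors of $E$ with eigenvalue at least $a$ span the subspace $\{v\mid X(\mu)[v]=\mathcal O(\mu^a)\}$. These subspaces determine $E$.

Finally, the bounded Puiseux series $Z(\mu)$ has a limit $Z(0)$, which solves (1). By (5), the ranges of $X(0)$ and $Y(0)$ are $\ker E$ and $\ker(I-E)$. Every solution $Z'$ satisfies $Z'\preceq CZ(0)$ by Lemma 2.1, so these ranges are $B$ and $N$. ∎

From now on we use an orthonormal basis in which $E=\operatorname{diag}(e_1,\dots,e_n)$. We write $\Lambda=\{e_1,\dots,e_n\}$ and let $\rho$ be the least positive integer with $\rho\Lambda\subset\mathbb Z$. Note that $\rho=1$ if and only if $J=\{0\}$.

## 3 Central Paths: Classification of the Exponents

For a finite set $A\subset[0,1]$, define

$$\operatorname{mid}A=\{(b+c)/2\mid b,c\in A,\ b\ne c\}.$$

We call $A$ *mediated* if $A\cap(0,1)\subset\operatorname{mid}A$. The term comes from Reznick's work on sums of squares [17]. Related averaging relations describe tropical spectrahedra [1] and second-order cone representations of geometric means [22].

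**Theorem 3.1**

*(a) If (1) is an SDP, then $\Lambda$ is mediated.*

*(b) For the general problem (1), if $a\in\Lambda\setminus\{0,\frac12,1\}$, then $a$ or $1-a$ belongs to $\operatorname{mid}\Lambda$.*

*(c) Every list $e_1,\dots,e_n$ whose members form a mediated set is the list of exponents of a strictly feasible SDP of order $n$, with $R=0$.*

Before proving the theorem, we derive its consequences for $\rho$. They rest on a standard determinant estimate for random walks with transition probabilities $1/2$.

**Lemma 3.2** *A mediated set with $s$ points in $(0,1)$ consists of rational numbers with a common denominator at most $2^s$.*

*Proof.* For each interior point $a$, choose points $b<a<c$ of the set with $2a=b+c$. Consider the $s$ equations

$$(f_a-f_b)+(f_a-f_c)=0$$

in the unknowns $f_a$ at the interior points. With $f_0=0$ and $f_1=1$, they have integer right-hand sides and are solved by $f_a=a$.

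The coefficient matrix is nonsingular. Indeed, suppose that a solution with $f_0=f_1=0$ has a positive maximum, and let $a$ be the largest point attaining it. The corresponding point $c>a$ also attains it, a contradiction. The same argument applies to $-f$.

Each row is the sum of two vectors, each having at most one entry $1$, at most one entry $-1$, and no other nonzero entries. By multilinearity, the determinant is a sum of $2^s$ minors of directed incidence matrices. Each such minor is $0$ or $\pm1$. The result follows from Cramer's rule. ∎

**Corollary 3.3** *Let $s=|\Lambda\cap(0,1)|$, so that $s\le\dim J$.*

*(a) For the general problem (1), $\rho\le4^s$.*

*(b) For an SDP of order $n\ge2$, $\rho\le2^s\le2^{n-2}$.*

*(c) For $n\ge2$, each of the integers $1,\dots,2^{n-2}$ is the value of $\rho$ for some strictly feasible SDP of order $n$, with $R=0$.*

*Proof.* By Theorem 3.1(b), the set $\Lambda\cup(1-\Lambda)\cup\{0,1\}$ is mediated. It has at most $2s$ interior points, so Lemma 3.2 gives (a).

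For an SDP, Lemma 3.2 applies to $\Lambda$ itself. The smallest and largest members of $\Lambda$ are not in $\operatorname{mid}\Lambda$. If $s>0$, they must therefore be $0$ and $1$. Hence $s\le n-2$, proving (b).

Part (c) follows from Theorem 3.1(c) and Lemma A.1 in the appendix, with exponents repeated if necessary to obtain a list of length $n$. ∎

The exponents can be recovered from any sufficiently advanced iterate. This extends the identification of index sets in [13, Section 3].

**Corollary 3.4** *Let $(X,Y)\in\mathcal N_\gamma(\mu)$, and round each number $\log\lambda_i(X)/\log\mu$ to the nearest fraction with denominator at most $4^n$. For all sufficiently small $\mu$, the result is the list of exponents.*

*Proof.* By (5) and the minimax principle, $\lambda_i(X)\asymp\mu^{e_i}$ when both lists are suitably ordered. The ratios therefore converge uniformly to the $e_i$, whose denominators are at most $4^n$. ∎

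Part (c) of the theorem uses the following familiar estimate.

**Lemma 3.5** *Consider minimizing an affine function $g$ over the positive semidefinite matrices in an affine subspace of $\mathbb S^n$. Suppose that some feasible matrix is positive definite, the feasible sublevel sets of $g$ are bounded, and the optimal value is $0$. Then the associated SDP is strictly feasible. With $R=0$, we have $g(X(\mu))\le n\mu$, and*

$$\hat X\preceq(n+1)X(\mu)$$

*for every feasible $\hat X$ with $g(\hat X)\le\mu$.*

*Proof.* By conic duality, a nonempty bounded primal solution set implies strict feasibility of the dual. The duality gap on the path is $n\mu$, which bounds $g(X(\mu))$. Also,

$$\mu\operatorname{tr}(X(\mu)^{-1}\hat X)=\hat X\bullet Y(\mu)=n\mu+g(\hat X)-g(X(\mu))\le(n+1)\mu.$$

This implies the matrix inequality. ∎

**Proof of Theorem 3.1.** Write the Puiseux expansion of the path as

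$$Z(\mu)=\sum_{w\ge0}\mu^wZ^{[w]},\qquad Z^{[w]}=(X^{[w]},Y^{[w]}),$$

with $Z^{[w]}=0$ for powers that do not occur. Since $Z(\mu)-\mu R\in\mathcal F$, comparison of coefficients gives

$$Z^{[w]}\in\mathcal L\qquad\text{for }0<w<1. \tag{6}$$

Partition all matrices into blocks indexed by $b,c\in\Lambda$, according to the eigenspaces of $E$. By (5),

$$X_{bc}(\mu)=\mathcal O(\mu^{(b+c)/2}),\qquad Y_{bc}(\mu)=\mathcal O(\mu^{1-(b+c)/2}).$$

Therefore

$$X^{[w]}_{bc}=0\ \text{ if } b+c>2w,\qquad Y^{[w]}_{bc}=0\ \text{ if } b+c<2(1-w). \tag{7}$$

The lower bounds in (5) show that $X^{[a]}_{aa}\succ0$ and $Y^{[1-a]}_{aa}\succ0$ for every $a\in\Lambda$.

Define $\pi(w)=X^{[w]}\bullet Y^{[1-w]}$. By (7),

$$\pi(w)=\sum_{b,c\in\Lambda,\ b+c=2w}\operatorname{tr}\left(X^{[w]}_{bc}\,Y^{[1-w]}_{cb}\right). \tag{8}$$

If $w\notin\operatorname{mid}\Lambda$, this sum is either empty or consists of the term $b=c=w$. Hence

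$$w\notin\operatorname{mid}\Lambda\quad\Longrightarrow\quad \pi(w)\ge0,\ \text{ with strict inequality if } w\in\Lambda. \tag{9}$$

For (a), let $a\in\Lambda\cap(0,1)$. By (6), $X^{[a]}\in\mathcal P$ and $Y^{[1-a]}\in\mathcal P^\perp$. Thus $\pi(a)=0$, and (9) implies $a\in\operatorname{mid}\Lambda$.

For (b), put $w=\min(a,1-a)<1/2$. By (7), no block is nonzero in both $X^{[w]}$ and $Y^{[w]}$. The quadratic form $U\bullet V$, which is nonnegative on $\mathcal L$, therefore vanishes at $Z^{[w]}$. It follows that $Z^{[w]}$ is orthogonal to all of $\mathcal L$ in the associated bilinear form. Pairing it with $Z^{[1-w]}$ gives

$$\pi(a)+\pi(1-a)=0. \tag{10}$$

This contradicts (9) unless $a$ or $1-a$ is in $\operatorname{mid}\Lambda$.

For (c), let $A$ be the given mediated set, and let $\hat E=\operatorname{diag}(e_1,\dots,e_n)$. The cases $A=\{0\}$ and $A=\{1\}$ are realized by $\mathcal F=\{I\}\times\mathbb S^n$ and $\mathcal F=\mathbb S^n\times\{I\}$. In all other cases, $A$ contains both $0$ and $1$.

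Introduce variables $x_a$ for $a\in A$, with $x_0=1$, and form a symmetric matrix $X$ as follows. Set $X_{ii}=x_{e_i}$. For each $a\in A\cap(0,1)$, choose one pair $i,j$ with $e_i<e_j$ and $e_i+e_j=2a$, and set

$$X_{ij}=X_{ji}=\frac{x_a}{2n}.$$

Different values of $a$ use different positions. All remaining entries are zero. Consider minimizing $x_1$ subject to $X\succeq0$.

The choice $x_a=\mu^a$ gives a matrix

$$\hat X=\mu^{\hat E/2}(I+W)\mu^{\hat E/2}\succeq\tfrac12\mu^{\hat E}, \tag{11}$$

since $W$ has entries in $\{0,1/(2n)\}$ and hence spectral norm at most $1/2$. Thus there are positive definite feasible matrices, and the optimal value is $0$.

We claim that every feasible point satisfies

$$x_a\le Cx_1^a\qquad(a\in A,\ a>0). \tag{12}$$

By continuity, it suffices to consider $X\succ0$. Let $b<c$ be the two exponents chosen for an interior point $a$. The corresponding principal minor gives $x_a^2\le4n^2x_bx_c$. For a constant $K$, put

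$$\varphi(a)=\log x_a-a\log x_1-Ka(1-a).$$

Then

$$\varphi(a)-\frac{\varphi(b)+\varphi(c)}2\le\log(2n)-\frac{K(c-b)^2}4.$$

Choose $K$ so that the right-hand side is negative for every interior $a$. The maximum of $\varphi$ is then attained at $0$ or $1$, where $\varphi$ vanishes. This proves (12).

In particular, the sublevel sets are bounded and Lemma 3.5 applies. Together with (12), it gives $X_{ii}(\mu)=\mathcal O(\mu^{e_i})$, and hence $X(\mu)\preceq C\mu^{\hat E}$. Together with (11), it gives $X(\mu)\succeq\mu^{\hat E}/(2n+2)$. Therefore $E=\hat E$. ∎

For an ordinary LCP the path is diagonal, so only the term $b=c$ can contribute to (8). Equation (10) then excludes every exponent other than $0$, $1/2$, and $1$. This recovers the three orders of magnitude found in [13].

## 4 Analyticity

The exponents were defined by leading terms alone. The main result of this section is that they determine the ramification of the whole expansion.

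**Theorem 4.1** *For a positive integer $p$, the map $t\mapsto Z(t^p)$ extends analytically to $t=0$ if and only if $\rho$ divides $p$. In particular, the ramification index is $\rho$.*

We give two consequences before the proof.

**Corollary 4.2** *We have $\|Z(\mu)-Z(0)\|=\mathcal O(\mu^{1/\rho})$. For SDPs of order $n\ge2$, the possible ramification indices are exactly $1,\dots,2^{n-2}$, and*

$$\|Z(\mu)-Z(0)\|=\mathcal O\big(\mu^{1/2^{n-2}}\big).$$

*For each $n\ge2$, this exponent is best possible, even among strictly feasible SDPs with $R=0$.*

*Proof.* All but the last statement follow from Theorem 4.1 and Corollary 3.3. For sharpness, apply Theorem 3.1(c) to the list

$$0,\ 2^{-(n-2)},\ \dots,\ \tfrac14,\ \tfrac12,\ 1,$$

which is read as $0,1$ when $n=2$. One diagonal entry of $X(\mu)$ then has exact order $\mu^{1/2^{n-2}}$. ∎

The example just used is a version of the known repeated-squaring example (see [3, 21]). Corollary 4.2 shows that no SDP of the same order is worse.

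The second consequence shows that large denominators cannot be removed by reformulation. A *semidefinite representation of order $n$* expresses a set as an affine image of the positive semidefinite matrices in an affine subspace of $\mathbb S^n$.

**Corollary 4.3** *Let $0<p<q$ be coprime integers. Every semidefinite representation of*

$$\mathcal K=\{(x,g)\mid 0\le g\le1,\ 0\le x\le g^{p/q}\}$$

*has order $n\ge2+\log_2q$.*

*Proof.* By Lemma A.2, we may assume that the representing set is compact and contains a positive definite matrix. Since $\mathcal K$ is two-dimensional, $n\ge2$. Regard $x$ and $g$ as affine functions of $X$, and minimize $g$. Lemma 3.5 gives $x(X(\mu))\le(n\mu)^{p/q}$.

Let $\hat X$ be a feasible preimage of $(\mu^{p/q},\mu)$. By the same lemma, $((n+1)X(\mu)-\hat X)/n$ is feasible. Its $x$-coordinate is nonnegative, so $x(X(\mu))\ge\mu^{p/q}/(n+1)$.

Thus the analytic function $x(X(t^\rho))$ has exact order $t^{\rho p/q}$. Hence $q$ divides $\rho$, and $q\le2^{n-2}$. ∎

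Representations of order $\mathcal O(\log q)$ are classical [5], so this bound is optimal up to a constant factor. The general lower bound based on algebraic degree [8] gives only $\Omega(\sqrt{\log q})$ for this set.

We prove Theorem 4.1 by rescaling the path and applying the implicit function theorem, as is done for special cases in [7, 16, 19]. Theorem 2.3 supplies a scaling that works in general.

Put $k_i=\rho e_i\in\mathbb Z$. For real $\tau\ne0$, define

$$D_\tau=\operatorname{diag}(\tau^{k_i}),\qquad \bar D_\tau=\operatorname{diag}(\tau^{\rho-k_i}),\qquad T_\tau(U,V)=(D_\tau UD_\tau,\ \bar D_\tau V\bar D_\tau).$$

For small $\tau>0$, relations (2) and (5) give

$$Z(\tau^{2\rho})=T_\tau\big(\tilde X(\tau),\tilde X(\tau)^{-1}\big),\qquad \tilde X(\tau)\asymp I. \tag{13}$$

**Lemma 4.4** *There are linear maps $\mathcal A(\tau):\mathbb S^n\times\mathbb S^n\to\mathbb R^{n(n+1)/2}$ and vectors $h(\tau)$, both polynomial in $\tau$, with the following properties.*

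*(a) For $\tau\ne0$, we have $T_\tau\tilde Z\in\mathcal F+\tau^{2\rho}R$ if and only if $\mathcal A(\tau)\tilde Z=h(\tau)$.*

*(b) Every $(U,V)\in\ker\mathcal A(0)$ satisfies $U\bullet V\ge0$.*

*Proof.* Use the entries $U_{ij}$ and $V_{ij}$ with $i\le j$ as coordinates. The map $T_\tau$ multiplies each coordinate by an integer power of $\tau$, whose exponent we call its weight. Order the coordinates by nondecreasing weight, and write

$$\mathcal F=\{Z\mid\mathcal AZ=h\},$$

where $\mathcal A$ has full row rank and is in row echelon form.

In the system $\mathcal AT_\tau\tilde Z=h+\tau^{2\rho}\mathcal AR$, divide each row by $\tau^\omega$, where $\omega$ is the weight of its pivot. This defines $\mathcal A(\tau)$ and $h(\tau)$ and gives (a). All nonzero entries of a row occur in columns of weight at least that of its pivot. Therefore $\mathcal A(\tau)$ is polynomial. The pivots are unchanged, so $\mathcal A(0)$ has full row rank.

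The vector $h(\tau)$ is a Laurent polynomial. By (a) and (13), it is bounded as $\tau\downarrow0$, so it is a polynomial.

For $\tau\ne0$, the map $T_\tau$ sends $\ker\mathcal A(\tau)$ onto $\mathcal L$ and multiplies $U\bullet V$ by $\tau^{2\rho}>0$. Hence $U\bullet V\ge0$ on $\ker\mathcal A(\tau)$. Since $\mathcal A(0)$ has full row rank, the orthogonal projector onto $\ker\mathcal A(\tau)$ is continuous at $0$. Taking limits gives (b). ∎

**Proof of Theorem 4.1.** Suppose first that $Z(t^p)$ extends analytically. Since $X_{ii}(t^p)\asymp t^{pe_i}$, every $pe_i$ is an integer. Thus $\rho$ divides $p$.

For the converse, it suffices to treat $p=\rho$. By (13), the Puiseux series $\tilde X(\tau)$ has a positive definite limit $\tilde X_0$ as $\tau\downarrow0$. Consider the square analytic system

$$\mathcal A(\tau)(\tilde X,\tilde X^{-1})=h(\tau), \tag{14}$$

which holds at $(\tau,\tilde X)=(0,\tilde X_0)$. If $U$ is in the kernel of its derivative with respect to $\tilde X$ at this point, then

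$$(U,-\tilde X_0^{-1}U\tilde X_0^{-1})\in\ker\mathcal A(0).$$

Lemma 4.4(b) gives $-\|\tilde X_0^{-1/2}U\tilde X_0^{-1/2}\|_F^2\ge0$, so $U=0$. By the analytic implicit function theorem, $\tilde X(\tau)$ extends to a positive definite analytic solution of (14) on an interval around $0$.

The map $T_\tau$ is polynomial in $\tau$, so

$$\zeta(\tau)=T_\tau\big(\tilde X(\tau),\tilde X(\tau)^{-1}\big)$$

is analytic on this interval. For $\tau\ne0$ of either sign, both components of $\zeta(\tau)$ are positive definite. Their product is $\tau^{2\rho}I$, because $D_\tau\bar D_\tau=\tau^\rho I$. Also, $\zeta(\tau)\in\mathcal F+\tau^{2\rho}R$ by Lemma 4.4(a).

Uniqueness in Lemma 1.1 now gives

$$\zeta(\tau)=Z(\tau^{2\rho})=\zeta(-\tau).$$

Therefore $\zeta$ is an analytic function of $t=\tau^2$, and this function extends $Z(t^\rho)$. ∎

## 5 Convergence of High-Order Predictor-Corrector Algorithms

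Fix $\gamma\in(0,1)$ and an integer $d\ge1$. An *algorithm of degree $d$* generates parameters $\mu_k\in(0,1/2]$ by alternating the following steps.

1. The predictor follows a polynomial arc $Z^k(\alpha)$, $0\le\alpha\le1$, of degree at most $d$. Each point of the arc lies in $\mathcal N_\gamma(\hat\mu_k(\alpha))$ for some $\hat\mu_k(\alpha)\in(0,1/2]$, where $\hat\mu_k(0)=\mu_k$ and $\hat\mu_k(1)=\mu_{k+1}$.

2. The corrector moves to any point of $\mathcal N_\gamma(\mu_{k+1})$, from which the next arc starts.

The arcs may be computed in any way, and the work done by the corrector is not counted. This framework differs from that of [13], which prescribes the Newton direction but constrains only the iterates. When directions are arbitrary, a condition on the whole arc is needed, since any two points can be joined by a segment.

**Theorem 5.1** *Suppose that $E\ne I/2$, as is the case for every SDP.*

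*(a) If $d<\rho$, there is an $\epsilon>0$ such that every algorithm of degree $d$ satisfies $\mu_{k+1}\ge\epsilon\mu_k$ for all $k$.*

*(b) If $d\ge\rho$, there is an algorithm of degree $d$, using exact centering, for which $\mu_k\to0$ and*

$$\mu_{k+1}=\mathcal O\big(\mu_k^{(d+1)/\rho}\big).$$

*Proof.* An SDP cannot have $E=I/2$, because $\{1/2\}$ is not mediated.

For (a), note that the largest member of $\Lambda\cup(1-\Lambda)$ exceeds $1/2$. By Theorem 3.1(b), it must equal $1$. Hence, by (5), some fixed diagonal entry of $X$ or $Y$ has exact order $\mu$ throughout the neighborhood.

Suppose that (a) fails. Then there is a sequence of admissible arcs with $\hat\mu_k(1)/\hat\mu_k(0)\to0$. Let $u_k(\alpha)$ be the diagonal entry just selected, evaluated along the $k$th arc. Uniformly in $k$ and $\alpha$, we have

$$u_k(\alpha)\asymp\hat\mu_k(\alpha),\qquad X^k_{ii}(\alpha)\asymp u_k(\alpha)^{e_i}.$$

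Put $M_k=\max_{[0,1]}u_k$. The polynomials $u_k/M_k$ and $X^k_{ii}/M_k^{e_i}$ have degree at most $d$ and are uniformly bounded on $[0,1]$. Along a subsequence they converge to polynomials $u$ and $v_i$ satisfying

$$\max_{[0,1]}u=1,\qquad u(1)=0,\qquad v_i\asymp u^{e_i}\ \text{ on }[0,1]\ \text{ whenever } e_i>0.$$

Let $\kappa$ be the multiplicity of the zero of $u$ at $1$, so that $1\le\kappa\le d$. For $e_i>0$, the polynomial $v_i$ has a zero of multiplicity $\kappa e_i$ there. Every $\kappa e_i$ is therefore an integer. Thus $\rho$ divides $\kappa$, contradicting $d<\rho$.

For (b), we use Taylor extrapolation in the parameter that makes the path analytic, in the manner of [20]. Put $z(t)=Z(t^\rho)$. This function is analytic at $0$ by Theorem 4.1. It is analytic for $0<t<1$ by the same implicit function argument applied directly to (2).

Start from $\mu_0=1/2$. At the central point with $t_k=\mu_k^{1/\rho}$, form the Taylor polynomial $P_k$ of $z$ of degree $d$. Let $t_{k+1}$ be the smallest $t\in[t_k^{(d+1)/\rho},t_k]$ for which

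$$P_k(t')\in\mathcal N_\gamma\big((t')^\rho\big)\qquad\text{for all } t'\in[t,t_k].$$

Follow $P_k$ to $t_{k+1}$, set $\mu_{k+1}=t_{k+1}^\rho$, and move to $Z(\mu_{k+1})$.

Since $d\ge\rho$, Taylor expansion reproduces $t^\rho$ exactly, so $P_k(t)\in\mathcal F+t^\rho R$. Analyticity on $[0,t_0]$ gives

$$\|P_k(t)-z(t)\|\le C(t_k-t)^{d+1}\qquad(0\le t\le t_k).$$

By (5), both components of $z(t)$ are bounded below by a positive multiple of $t^\rho I$. Hence there is a constant $c\in(0,1]$ such that, for $0<t\le t_k$,

$$(t_k-t)^{d+1}\le c\,t^\rho\quad\Longrightarrow\quad \gamma^{1/2}z(t)\preceq P_k(t)\preceq\gamma^{-1/2}z(t).$$

These inequalities imply $P_k(t)\in\mathcal N_\gamma(t^\rho)$. It follows that $t_k-t_{k+1}$ stays bounded away from zero as long as $t_k$ does, so $t_k\to0$. They also show that every $t\le t_k$ with $t^\rho\ge t_k^{d+1}/c$ is admissible. Therefore $\mu_{k+1}\le\mu_k^{(d+1)/\rho}/c$. ∎

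Part (b) establishes the threshold degree. It does not bound the cost of centering.

**Corollary 5.2** *Let $n\ge2$. Every SDP of order $n$ satisfying Assumption 1 admits an algorithm of degree $d$ with $\mu_k\to0$ Q-superlinearly if and only if $d\ge2^{n-2}$. For smaller $d$, there is a strictly feasible SDP on which no algorithm of degree $d$, with $R=0$, converges $\ell$-step superlinearly for any $\ell$.*

*Proof.* Combine Corollary 3.3 with Theorem 5.1, whose part (a) gives $\mu_{k+\ell}\ge\epsilon^\ell\mu_k$. ∎

For strictly feasible SDPs with $R=0$, changing the barrier does not avoid the lower bound. The reason is a containment property that was exploited for linear programs in [2].

Let $Z$ be a central point for any $\nu$-self-concordant barrier on the primal-dual feasible set, with the duality gap as objective. Write $X\bullet Y=n\mu$, and suppose that $\mu\le1/2$. The point $Z(\mu)$ has the same gap, so its distance from $Z$ in the local norm is at most $r=\nu+2\sqrt\nu$ [15, Theorem 4.2.5]. The local unit ball is feasible, which gives $Z(\mu)\preceq(1+r)Z$. Hence

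$$\frac{\mu}{(1+r)^2}\le\lambda_i(XY)\le n\mu.$$

Points at local distance at most $\beta<1$ from $Z$ lie between $(1-\beta)Z$ and $(1+\beta)Z$. They all belong to $\mathcal N_\gamma(\mu)$ for a fixed $\gamma$, so Theorem 5.1(a) applies to arcs made up of such points.

## A Appendix

The first lemma uses a pairing procedure known from second-order cone representations of rational powers [14, 22].

**Lemma A.1** *If $1\le q\le2^k$, there is a mediated set with at most $k+2$ points whose least common denominator is $q$.*

*Proof.* For $q=1$, take $\{0,1\}$. For $q\ge2$, place masses $q-1$, $1$, and $2^k-q$ at the integers $0$, $q$, and $1$. The total mass is $2^k$ and the barycenter is $1$.

We perform $k$ rounds, keeping at most three integer masses at integer locations. At the start of a round the total mass is even, so either none or two of the masses are odd. In the latter case, let them be $u\le v$, at locations $b$ and $c$. The first moment equals the total mass and is even, so $b+c$ is even. Remove mass $u$ from each of the two and place mass $2u$ at $(b+c)/2$. All masses are now even. In either case, finish the round by halving them. The barycenter remains $1$.

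Let $A$ consist of $0$, $q$, and all midpoints formed from distinct locations. It has at most $k+2$ points. Initially the mass is spread over more than one location, and after $k$ rounds it is concentrated at $1$. The first round that concentrates it forms $1$ as the midpoint of two distinct locations. Thus $1\in A$, and every location used belongs to $A$. The set $A/q$ has the required properties. ∎

The second lemma is a standard reduction.

**Lemma A.2** *If a compact convex set $\mathcal K$ with nonempty interior has a semidefinite representation of order $n$, then it has one of order at most $n$ whose representing set is compact and contains a positive definite matrix.*

*Proof.* Write $\mathcal K=\phi(\{X\in\mathcal M\mid X\succeq0\})$, where $\mathcal M$ and $\phi$ are affine. By restricting to the sum of the ranges of the feasible matrices, we may assume that $\mathcal M$ contains a positive definite matrix.

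For each affine function $l$ with $\min_{\mathcal K}l=0$, strong duality gives a matrix $H_l\succeq0$ such that

$$l(\phi(X))=H_l\bullet X\qquad(X\in\mathcal M).$$

Let the columns of $Q$ be an orthonormal basis of the sum of the ranges of the $H_l$. The functions $l$ separate points, so $\phi(X)$ is an affine function of $Q^TXQ$. If $Q^TXQ\succeq0$, then $l(\phi(X))\ge0$ for all $l$, and hence $\phi(X)\in\mathcal K$. Thus the positive semidefinite matrices in $Q^T\mathcal MQ$ also represent $\mathcal K$, and one of them is positive definite.

Some finite sum $H$ of the matrices $H_l$ satisfies $Q^THQ\succ0$. On the new representing set, $(Q^THQ)\bullet(Q^TXQ)$ is an affine function of $\phi(X)\in\mathcal K$ and is therefore bounded. Hence the new set is compact. ∎
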